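# A Short Convergence Proof for Distributed Optimization with Automated Stepsizes

Claude

*Autonomous unpublished manuscript*

Abstract— **Chen and Wang introduced a gradient-tracking algorithm in which each agent sets its own stepsize without tuning. Their main theorem bounds the asymptotic distance of every agent from the minimizer. We give a short, self-contained proof of this theorem. The key observation is that the reciprocal of each stepsize follows the norm of the global gradient up to a bounded error. The network average therefore performs an inexact normalized gradient descent, and the usual descent inequality finishes the argument. The proof needs no uniform stepsize bounds, no composite Lyapunov function, and no free parameters. It also gives a smaller bound on the squared error, quadratic rather than quartic in the condition number.**

## I. Introduction

Suppose that each of $m$ networked agents holds a private function $f_i:\mathbb{R}^n\to\mathbb{R}$, and that their common goal is to solve

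$$\min_{x\in\mathbb{R}^n} f(x)=\frac1m\sum_{i=1}^m f_i(x). \tag{1}$$

Gradient tracking [2], [3] solves (1) for smooth and strongly convex functions when the stepsizes are below a threshold that depends on global information. To dispense with this information, Chen and Wang [1] combined gradient tracking with a capped version of the Malitsky–Mishchenko stepsize [4]. Their main theorem states that all agents approach an explicit neighborhood of the minimizer. Its proof adapts the three-term Lyapunov function of [4], and uses four lemmas, seven auxiliary parameters, and three contraction factors.

Later papers obtained guarantees by changing the algorithm. For example, [5] equalizes the stepsizes through finite-time coordination. The main update in [6] drops the cap and converges linearly, provided that a common safety factor exceeds a problem-dependent threshold. Neither result covers the algorithm of [1], and we know of no other proof of its main theorem.

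In this paper, we prove that theorem by treating the algorithm as a normalized gradient method. Two ingredients are known. First, bounded steps keep the disagreement between agents bounded. This idea appears in [1, Lemma 2] and [7], and our Lemma 1 reproves the estimate that we need. Second, an inexact normalized step decreases the objective by about the norm of the gradient. This argument is used in [8, Lemma 2] and, over networks, in [7] and [9]; the close relation between clipping and normalization is noted in [10]. Our contribution is Lemma 2, which makes the second ingredient applicable to the stepsizes of [1] despite their memory and heterogeneity. The resulting proof also avoids a stepsize lower bound in [1] that does not hold in general (Remark 1).

*Notation:* The Euclidean norm is $\|\cdot\|$, and $[m]=\{1,\dots,m\}$. A bar denotes an average over agents, as in $\bar v=\frac1m\sum_i v_i$. For a stacked vector $\boldsymbol v=\mathrm{col}\{v_1,\dots,v_m\}$, we put $\boldsymbol v^\perp=\boldsymbol v-\mathbf 1_m\otimes\bar v$ and $\|\boldsymbol v\|_{\rm rms}=\|\boldsymbol v\|/\sqrt m$. Both $\|\boldsymbol v^\perp\|_{\rm rms}$ and $\frac1m\sum_i\|v_i\|$ are at most $\|\boldsymbol v\|_{\rm rms}$. Upper limits are taken as $t\to\infty$.

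## II. Problem Statement

We work in the setting of [1]. The agents communicate over an undirected weighted graph, described by a symmetric nonnegative matrix $W=\{w_{ij}\}\in\mathbb{R}^{m\times m}$.

**Assumption 1:** The rows and columns of $W$ sum to one, and its eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ satisfy $\rho\triangleq\max\{|\lambda_2|,|\lambda_m|\}<1$.

We write $\delta=1-\rho$. The network enters the proof through only two properties, both also used in [1]: mixing preserves averages, and

$$\big\|\big((W\otimes I_n)\boldsymbol v\big)^\perp\big\|_{\rm rms}\le\rho\,\|\boldsymbol v^\perp\|_{\rm rms}. \tag{2}$$

The problem is to bound the asymptotic error of each agent under the following algorithm, independently of its initialization.

## III. The Stepsize-Automation Algorithm

**Algorithm 1** (Chen and Wang [1]). Agent $i$ starts from any $x_{i,0}\in\mathbb{R}^n$ and $\eta_{i,0}>0$, and sets $y_{i,0}=\nabla f_i(x_{i,0})$. For $t=0,1,\dots$, it computes

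$$\begin{aligned}
x_{i,t+1}&=\sum_{j=1}^m w_{ij}\big(x_{j,t}-\eta_{j,t}y_{j,t}\big),\\
y_{i,t+1}&=\sum_{j=1}^m w_{ij}\big(y_{j,t}+\nabla f_j(x_{j,t+1})-\nabla f_j(x_{j,t})\big),\\
\eta_{i,t+1}&=\min\Big\{\sqrt2\,\eta_{i,t},\ \frac1{\|y_{i,t+1}\|},\ \frac1{2\ell_{i,t}}\Big\},
\end{aligned}$$

where $\ell_{i,t}=\|\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t})\|/\|x_{i,t+1}-x_{i,t}\|$.

We set $\ell_{i,t}=0$ if $x_{i,t+1}=x_{i,t}$, and read $1/0$ as $+\infty$. All stepsizes are then positive and finite. We will use the stepsize rule in its reciprocal form:

$$\frac1{\eta_{i,t+1}}=\max\Big\{\frac1{\sqrt2\,\eta_{i,t}},\ \|y_{i,t+1}\|,\ 2\ell_{i,t}\Big\}. \tag{3}$$

## IV. Main Results

The hypothesis on the objective functions is the same as in [1].

**Assumption 2:** For every $i\in[m]$, the function $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$ and has an $l_i$-Lipschitz gradient.

Let $L=\max_i l_i$, so that $\ell_{i,t}\le L$. The function $f$ is $L$-smooth and $\bar\mu$-strongly convex, and we call its minimizer $x^*$. Define

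$$u_{i,t}=\eta_{i,t}y_{i,t},\qquad g_t=\nabla f(\bar x_t),\qquad G_t=\|g_t\|.$$

For $t\ge1$, we have

$$\|u_{i,t}\|\le1,\qquad \bar x_{t+1}=\bar x_t-\bar u_t,\qquad |G_{t+1}-G_t|\le L. \tag{4}$$

The first relation comes from (3), the second from averaging the $x$-update, and the third from the first two and smoothness.

We also use an elementary fact. For nonnegative sequences and $0\le q<1$,

$$a_{t+1}\le qa_t+b_t\ \ (t\ge1)\quad\Longrightarrow\quad\limsup a_t\le\frac{\limsup b_t}{1-q}. \tag{5}$$

To see this, fix $b>\limsup b_t$ and unroll the recursion from a time after which $b_t\le b$.

The first lemma shows that $y_{i,t}$ follows the global gradient.

**Lemma 1:** Let $X_t=\|\boldsymbol x_t^\perp\|_{\rm rms}$ and $e_{i,t}=\|y_{i,t}-g_t\|$. Under Assumptions 1 and 2,

$$\limsup X_t\le\frac\rho\delta\qquad\text{and}\qquad\limsup\,(\bar e_t+2L)\le\frac{2L}{\delta^2}.$$

*Proof:* By (2) and (4), $X_{t+1}\le\rho(X_t+1)$ for $t\ge1$, so (5) gives the first bound.

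Let $Y_t=\|\boldsymbol y_t^\perp\|_{\rm rms}$. Since $\boldsymbol x_{t+1}-\boldsymbol x_t=\boldsymbol x_{t+1}^\perp-\boldsymbol x_t^\perp-\mathbf 1_m\otimes\bar u_t$, applying (2) and smoothness to the $y$-update gives

$$Y_{t+1}\le\rho Y_t+\rho L\,(X_{t+1}+X_t+1).$$

Thus $\limsup Y_t\le L\rho(1+\rho)/\delta^2$ by (5).

Averaging the $y$-update shows by induction that $\bar y_t=\frac1m\sum_i\nabla f_i(x_{i,t})$. Hence $\|\bar y_t-g_t\|\le LX_t$ and $\bar e_t\le Y_t+LX_t$, so $\limsup\bar e_t\le2L\rho/\delta^2$. The second bound follows because $\rho+\delta^2\le1$. ■

The second lemma shows that $1/\eta_{i,t}$ follows the norm of the global gradient.

**Lemma 2:** Let $s_{i,t}=|1/\eta_{i,t}-G_t|$. Under Assumptions 1 and 2, $\limsup\bar s_t<7L/\delta^2$.

*Proof:* Let $t\ge1$. By (4), $1/\eta_{i,t}\le G_{t+1}+L+s_{i,t}$. The three entries of the maximum in (3) are therefore at most

$$G_{t+1}+L+\frac{s_{i,t}}{\sqrt2},\qquad G_{t+1}+e_{i,t+1},\qquad 2L,$$

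respectively. The second entry is also at least $G_{t+1}-e_{i,t+1}$. Hence

$$s_{i,t+1}\le\frac{s_{i,t}}{\sqrt2}+e_{i,t+1}+2L.$$

Average over $i$, apply (5) and Lemma 1, and note that $2/(1-1/\sqrt2)=4+2\sqrt2<7$. ■

We can now bound the optimization error.

**Theorem 1:** Under Assumptions 1 and 2, for every initialization of Algorithm 1 and every $i\in[m]$,

$$\limsup\|x_{i,t}-x^*\|\le\frac{\sqrt m\,\rho}{1-\rho}+\frac{9L}{\bar\mu(1-\rho)^2}. \tag{6}$$

*Proof:* Let $t\ge1$. Because $y_{i,t}=u_{i,t}/\eta_{i,t}$, we have

$$g_t-G_tu_{i,t}=(g_t-y_{i,t})+\Big(\frac1{\eta_{i,t}}-G_t\Big)u_{i,t}.$$

The right-hand side has norm at most $e_{i,t}+s_{i,t}$. Taking the inner product with the unit vector $g_t/G_t$ gives

$$\langle g_t,u_{i,t}\rangle\ge G_t-e_{i,t}-s_{i,t}, \tag{7}$$

which also holds trivially when $G_t=0$.

Put $F_t=f(\bar x_t)-f(x^*)$. Smoothness, (4), and (7) yield

$$F_{t+1}\le F_t-\langle g_t,\bar u_t\rangle+\frac L2\le F_t-G_{t+1}+\bar s_t+\bar e_t+2L.$$

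By Lemmas 1 and 2, for all sufficiently large $t$,

$$F_{t+1}+G_{t+1}\le F_t+B,\qquad B\triangleq\frac{9L}{\delta^2}. \tag{8}$$

Strong convexity gives the standard inequalities

$$\bar\mu\,\|\bar x_t-x^*\|\le\sqrt{2\bar\mu F_t}\le G_t. \tag{9}$$

Thus $F_{t+1}+\sqrt{2\bar\mu F_{t+1}}\le F_t+B$ for large $t$. In particular, $F_{t+1}\le\max\{F_t,B^2/(2\bar\mu)\}$, so $F\triangleq\limsup F_t$ is finite. Taking upper limits gives $F+\sqrt{2\bar\mu F}\le F+B$. By (9), it follows that $\limsup\|\bar x_t-x^*\|\le B/\bar\mu$.

Finally, $\|x_{i,t}-\bar x_t\|\le\sqrt m\,X_t$, and Lemma 1 gives (6). ■

The main theorem of [1] follows by comparing constants. That paper writes $\lim$ for the asymptotic error. We bound the upper limit, which does not presuppose that a limit exists.

**Corollary 1** ([1, Theorem 1]): Let $\mu_{\min}=\min_i\mu_i$ and $\gamma=\max\{\gamma_1,\gamma_2,\gamma_3\}$, where

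$$\gamma_1=1-\frac{\bar\mu}{6L},\qquad\gamma_2=\frac{6L-3\sqrt2\bar\mu}{6L-2\sqrt2\bar\mu},\qquad\gamma_3\in\Big[\frac2{1+\sqrt2},1\Big).$$

Under Assumptions 1 and 2, every agent $i$ satisfies

$$\begin{aligned}
\limsup\|x_{i,t+1}-x^*\|^2\le{}&\frac{16m\rho^2}{(1-\rho)^2}+\frac2{1-\gamma}\Bigg[\frac{8\rho^2}{(1-\rho)^2}\Big(2+\frac{3L^2}{\mu_{\min}^2}+\frac{3+12L^3}{\sqrt2\mu_{\min}^3}\Big)\\
&+\frac{8(3+\rho)^2L^2\rho^4}{(1-\rho)^4}\cdot\frac{(36+3\sqrt2)L}{\sqrt2\mu_{\min}^3}+\frac{24L^3(3+\rho)^2}{\sqrt2\mu_{\min}^3(1-\rho)^2}\Bigg].
\end{aligned} \tag{10}$$

*Proof:* Put $\kappa=L/\bar\mu$, so that $1\le\kappa\le L/\mu_{\min}$. By (6), the left-hand side of (10) is at most

$$\frac{2m\rho^2}{\delta^2}+\frac{162\kappa^2}{\delta^4}. \tag{11}$$

The three terms in the bracket are at least $0$, $150\kappa^3\rho^4/\delta^4$, and $150\kappa^3$, respectively. Moreover, $2/(1-\gamma)\ge12\kappa$ because $\gamma_1\le\gamma<1$, and $\rho^4+\delta^4\ge1/8$ because $\rho+\delta=1$. The right-hand side of (10) is therefore at least

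$$\frac{16m\rho^2}{\delta^2}+\frac{1800\kappa^4(\rho^4+\delta^4)}{\delta^4}\ge\frac{16m\rho^2}{\delta^2}+\frac{225\kappa^4}{\delta^4},$$

which exceeds (11). ■

Theorem 1 thus gives a strictly smaller neighborhood than (10) for all admissible parameters. The two remarks below are not needed for the proof.

**Remark 1:** The factors $\gamma_1$ and $\gamma_2$ in [1] come from the bound $\eta_{i,t}\ge1/(2l_i)$, which [1, Lemma 1] takes from [4]. The rule in [4] has no cap $1/\|y_{i,t}\|$, and with the cap the bound can fail. For example, let $n=1$, $f_i(x)=x^2/2$, $\eta_{i,0}=1/2$, and $x_{i,0}=2a$ for all $i$, with $a>2$. Then $x_{i,1}=y_{i,1}=a$ and $\eta_{i,1}=1/a$, which can be arbitrarily small. Corollary 1 shows that the theorem of [1] is nevertheless true with its original constants.

**Remark 2:** Convexity enters the proof of Theorem 1 only through the existence of $x^*$ and (9). Hence (6) remains valid for nonconvex $L$-smooth functions $f_i$, provided that their average $f$ is $\bar\mu$-strongly convex. Likewise, the symmetry of $W$ is used only for (2). The theorem therefore holds for any doubly stochastic $W$, with $\rho$ taken to be the spectral norm of $W-\frac1m\mathbf 1_m\mathbf 1_m^T$, whenever this norm is below one.

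## V. Conclusion

We have proved the main theorem of Chen and Wang, with a smaller error bound, from three scalar recursions and one descent inequality. The recursions control the disagreement of the iterates, the disagreement of the trackers, and the gap between the reciprocal stepsizes and the global gradient norm. Each depends only on the preceding ones, so they can be solved one at a time, with no stepsize condition to verify and no parameters to balance.
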